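# Weak treatments and a fixed observational sample: Detection limits and time-uniform inference for long-term treatment effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A surrogate index is fitted once, on $N$ observational records, and then applied to an experiment that may run indefinitely. The observational part of the efficiency bound shrinks with the square of the treatment's strength, which suggests that one sample can serve for arbitrarily weak treatments. We determine when this is true for an index in an ellipsoid with squared semi-axes $\lambda_j$. If $\sum_j\lambda_j^2<\infty$, the number of participants needed to detect a weak long-term effect approaches the usual power formula as $N$ grows. Otherwise it exceeds that formula by an unbounded factor for every $N$, however smoothly the treatment acts on the surrogates. For an index of smoothness $s$ in dimension $d$, the threshold is $s=d/4$, and we obtain the exact order of the sample size at and below it. A confidence sequence attains these orders. It is valid in finite samples, under adaptive designs, and when the treatment has no effect, and it needs no product-rate or Donsker condition. We also determine how long an experiment $N$ records can support before the efficiency bound ceases to describe the attainable precision.

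## 1 Introduction

Long-term outcomes are expensive to collect, whereas experimental participants are often cheap. A retailer may follow one cohort for several years, learn how early purchases predict later spending, and use that prediction to evaluate small changes to its promotions. A smaller change calls for a longer experiment, but the cohort stays the same size.

Kawato (2026) studies this arrangement. With $N$ observational records and $t$ participants, the efficient variance is
$$\frac{V^{\rm exp}}{t}+\frac{V^{\rm obs}}{N}.\tag{1.1}$$
That paper constructs an asymptotic confidence sequence which permits monitoring without a terminal round and stopping when zero is excluded. Its coverage theorem holds the population fixed and assumes $V^{\rm obs}>0$. This excludes a treatment that does nothing.

This paper asks whether a fixed observational sample can evaluate arbitrarily weak treatments. Formula (1.1) suggests that it can. Multiplying the treatment's effect on the surrogate distribution by $\rho$ multiplies the long-term effect by $\rho$ and $V^{\rm obs}$ by $\rho^2$. The same records should therefore remain adequate, with order $\rho^{-2}$ participants.

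Our main result gives a necessary and sufficient condition for this prediction. Let the index lie in an ellipsoid with squared semi-axes $\lambda_j$. Divide the required number of participants by the power formula for a known index, and let first $\rho\to0$ and then $N\to\infty$. The ratio tends to one if $\sum_j\lambda_j^2<\infty$ and to infinity otherwise. Smoothness of the treatment's action does not enter the criterion, so one nuisance function cannot compensate for the other. If the index has Sobolev smoothness $s<d/4$ and the treatment's action has smoothness $\beta$, the required number of participants is of order
$$\rho^{-(d+4\beta)/(2s+2\beta)}.$$
For $d=10$, $s=1$ and $\beta=2$, this is $\rho^{-3}$.

The second result is a confidence sequence. It widens any confidence sequence for the effect on the fitted index by an allowance computed from the experiment. The experiment cannot reveal the error in the index, but it can bound how far the treatment moves the surrogates in the directions where that error may lie.

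The third result concerns finite $N$ and $t$. When $s<d/2$, the order of (1.1) is uniformly attainable exactly up to $t\asymp N^{2(s+\beta)/d}$. For $d/4<s<d/2$, valid intervals keep length $t^{-1/2}$ at a null treatment beyond that horizon. For $s<d/4$ they do not.

### 1.1 Related literature

The first relevant literature concerns data combination. The surrogate index is due to Athey et al. (2026), and its efficiency theory to Chen and Ritzwoller (2023). Hartog et al. (2026) describe its use on experimentation platforms. Miles and Chambaz (2021) and Bei and Navjeevan (2026) study degenerate products of finitely many coefficients. The obstruction found here requires infinitely many.

The second concerns conditions for root-$n$ inference. Debiased estimators use a product of nuisance rates (Chernozhukov et al., 2018). With comparable sample sizes, Robins et al. (2009) establish the threshold $s+\beta=d/2$, and Newey and Robins (2018) study series estimators under minimal smoothness. Hirshberg and Wager (2021) need no smoothness of the representer when the regression class is Donsker. For an ellipsoid this means $\sum_j\lambda_j<\infty$, or $s>d/2$. Armstrong and Kolesár (2021) bound the bias conditionally on the realized regressors. We bound it through the population surrogate laws, which halves the smoothness needed for detection.

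The third concerns quadratic statistics. Our allowance is a weighted version of the kernel discrepancy of Gretton et al. (2012). Estimating a bias by a quadratic statistic follows Robins and van der Vaart (2006) and Liu et al. (2020). The random-sign priors are standard (Ingster and Suslina, 2003). The elbow at $d/4$ and the associated exponent are known in two-sample testing under adversarial losses (Tang and Yang, 2023). What we add is that they govern inference on the long-term effect for every size of the observational sample, together with the exact criterion, the sequential procedure and the horizon.

### 1.2 Paper organization

Section 2 gives the model and explains why weak treatments behave differently. Section 3 determines the detection sample size, Section 4 constructs the confidence sequence, and Section 5 derives the horizon. Section 6 concludes. Proofs are in Appendix A.

## 2 Setting and weak treatments

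This section states the assumptions and then gives an example and a scaling law that motivate the main results.

### 2.1 Model and target parameter

Let $U=(S,X)$ collect the surrogates and covariates. The records $(U_i^{\rm O},Y_i)$, $i\le N$, are i.i.d., and the surrogate index is $\mu(u)=\mathbb E[Y\mid U^{\rm O}=u]$. Let $p$ be the density of $U^{\rm O}$, and let $p_w$ be that of $(S(w),X)$ in the target population. Densities are taken with respect to a known probability measure $\nu$.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\nu)$. We maintain Assumptions 2.1–2.6 and 4.1–4.3 of Kawato (2026), which identify the long-term effect as
$$\tau=\langle\mu,\Delta\rangle,\qquad \Delta:=p_1-p_0 .$$
The surrogate representer is $\alpha=\Delta/p$.

Fix an orthonormal basis $\phi_1=1,\phi_2,\dots$ of bounded functions, and put $f_j=\langle f,\phi_j\rangle$.

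**Assumption 2.1 (Model).** *For a known $\Gamma\ge2$, we have $\Gamma^{-1}\le p\le\Gamma$, $p_w\le\Gamma$, and $\operatorname{Var}(Y\mid U^{\rm O})\le1$. For known positive nonincreasing sequences with $\lambda_1\le1$ and $\lambda_j\to0$,*
$$\|\mu\|_\lambda^2:=\sum_j\frac{\mu_j^2}{\lambda_j}\le1,\qquad \|\Delta\|_\gamma^2:=\sum_j\frac{\Delta_j^2}{\gamma_j}\le1 .$$

The choice $\gamma_j\equiv2\Gamma$ places no further restriction on the treatment, because $\|\Delta\|^2\le2\Gamma$. At the other extreme, $\gamma_j$ may decay arbitrarily fast.

Let $\mathcal F_t$ contain the records and the first $t$ participants. Before round $t$, the experimenter uses $\mathcal F_{t-1}$ to choose a covariate density $f_t$ and an assignment probability $\pi_t$. With $f_{\rm O}$ the target covariate density, define
$$\xi_t=\frac{f_{\rm O}(X_t)}{f_t(X_t)}\left\{\frac{W_t}{\pi_t(X_t)}-\frac{1-W_t}{1-\pi_t(X_t)}\right\}.$$

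**Assumption 2.2 (Design).** *The weights are known and satisfy $|\xi_t|\le\bar\xi$.*

Put $v=2\bar\xi\Gamma$. Every $\mathcal F_{t-1}$-measurable function $f$ then satisfies
$$\mathbb E[\xi_tf(U_t)\mid\mathcal F_{t-1}]=\langle f,\Delta\rangle,\qquad \mathbb E[\xi_t^2f(U_t)^2\mid\mathcal F_{t-1}]\le v\|f\|^2.\tag{2.1}$$
The baseline design samples from the target population and assigns treatment by a fair coin. Our lower bounds are stated without covariates and allow every adaptive assignment rule.

Explicit rates use the following special case.

**Assumption 2.3 (Sobolev classes).** *We have $\lambda_j=j^{-2a}$ and $\gamma_j=j^{-2b}$, with $a>0$ and $b\ge0$. There are $c_0\in(0,1)$ and $C_0\ge1/c_0$ such that, for every $k\ge C_0$, some set $J_k\subset(c_0k,k]$ of at least $c_0k$ indices has basis functions with disjoint supports and $\|\phi_j\|_\infty^2\le C_0k$.*

Sufficiently regular compactly supported wavelets on the $d$-dimensional torus have this property. The ellipsoids are then Sobolev balls with $a=s/d$ and $b=\beta/d$.

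For $|\Delta|\le2$ with $\int\Delta\,d\nu=0$, let $\mathsf P(\mu,\Delta)$ be the following law without covariates. The potential surrogates are independent with densities $1+(w-\frac12)\Delta$, and $Y(w)$ is $\mu(S(w))$ plus independent standard normal noise. The unrecorded treatment in the observational sample is a fair coin. This law satisfies the identifying assumptions and has $p=1$ and $V^{\rm obs}=\|\Delta\|^2$.

### 2.2 Why product rates do not protect weak treatments

**Example 2.1 (False detection of a null treatment).** The condition $V^{\rm obs}>0$ cannot be removed from Theorem 7.1 of Kawato (2026). Let $S$ be a fair sign in both arms and in the records, and let $Y=S+\mathcal N(0,1)$. Use the exact arm means and variances, the monitoring start $\lceil N^{3/4}\rceil$, the tuning variable $1/N$, and the fits
$$\widehat\mu(S)=(1-N^{-1/3})S,\qquad\widehat\alpha_t(S)=t^{-1/3}S .$$
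All other conditions of that theorem hold. In particular, the scaled product of errors is at most $N^{1/2-1/3-1/4}\to0$.

The estimate at round $t$ is $O_p(t^{-1/2})+t^{-1/3}\{N^{-1/3}+O_p(N^{-1/2})\}$. At $t=N^3$ it equals $N^{-4/3}\{1+o_p(1)\}$, while the half-width is $O_p(N^{-3/2}\sqrt{\log N})$. The procedure declares an effect with probability tending to one.

The example uses poor fits. The next result shows why the difficulty is general. To *dilute* a law by $\rho\in(0,1]$, keep its observational part and $\bar p=(p_0+p_1)/2$, and replace $\Delta$ by $\rho\Delta$. For any collection $\mathcal P$ of laws, let $\mathcal P_\rho$ be its dilution. Let $R(t,\mathcal P)$ be the minimax mean squared error for $\tau$ with $N$ records and $t$ participants under the baseline design.

**Theorem 2.1 (Dilution law).** *Let $\mathcal P$ be any collection of laws with $|\Delta|\le\bar p$.*

*(a) If $t\rho^2\ge4n/3$, then $R(t,\mathcal P_\rho)\le\rho^2R(n,\mathcal P)$.*

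*(b) If $\bar p$ is common to all laws and $t\rho^2\le n/2$, then $R(t,\mathcal P_\rho)\ge\frac12\rho^2R(n,\mathcal P)$.*

Thus a long experiment on a weak treatment is equivalent, up to constants, to a short experiment on a strong one. The equivalence turns the restriction $\|\Delta\|_\gamma\le1$ into $\|\Delta\|_\gamma\le1/\rho$. A smoothness restriction on the treatment therefore loses its force as $\rho\to0$.

## 3 The sample size needed to detect a weak treatment

This section compares the required number of participants with the power formula implied by (1.1).

Fix $\mu$ with $\|\mu\|_\lambda<1$. Fix also a shape $g$ with $|g|\le1$, $\int g\,d\nu=0$, $\|g\|_\gamma\le1$ and $\langle\mu,g\rangle>0$. Let $T_N(\rho)$ be the smallest number of participants for which some design and some test of $\tau=0$ have

- size at most $0.05$ over the model of Assumption 2.1 without covariates, and
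- power at least $0.8$ at $\mathsf P(\mu,\rho g)$.

The null hypothesis includes treatments that move the surrogates without changing the long-term mean.

As $\rho\to0$, the optimal experimental variance of Kawato (2026) tends to $V^{{\rm exp},\star}=4\operatorname{Var}_\nu(\mu)$. With $z_q$ the standard normal quantile, the one-sided power formula for a known index is
$$T^\star(\rho)=\frac{(z_{0.95}+z_{0.8})^2\,V^{{\rm exp},\star}}{\rho^2\langle\mu,g\rangle^2}.$$

**Theorem 3.1 (Dichotomy).** *Under Assumption 2.1, the following hold for every sequence $\gamma$ and every such $(\mu,g)$.*

*(a) For every $N$, $\liminf_{\rho\to0}T_N(\rho)/T^\star(\rho)\ge1$.*

*(b) If $\sum_j\lambda_j^2<\infty$, then $\lim_{N\to\infty}\limsup_{\rho\to0}T_N(\rho)/T^\star(\rho)=1$.*

*(c) If $\sum_j\lambda_j^2=\infty$, then $\lim_{\rho\to0}T_N(\rho)/T^\star(\rho)=\infty$ for every $N$.*

The criterion says that the operator with eigenvalues $\lambda_j$ is Hilbert–Schmidt. The Donsker property requires it to be of trace class. The test in part (b) uses neither $g$ nor $\rho$.

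In part (c), the treatment may have a fine-scale component that the experiment cannot see. The index may have a matching component that the records cannot see. Their inner product can cancel the visible effect exactly. More records only move the cancellation to a finer scale.

**Theorem 3.2 (Detection rates).** *Under Assumptions 2.1 and 2.3, for every sufficiently large fixed $N$, as $\rho\to0$,*
$$T_N(\rho)\asymp\begin{cases}\rho^{-2},&a>1/4,\\ \rho^{-2}\sqrt{\log(1/\rho)},&a=1/4,\\ \rho^{-(1+4b)/(2a+2b)},&a<1/4.\end{cases}$$
*The lower bounds hold for every $N$.*

The last exponent exceeds two for every finite $b$. This remains so when $b$ is large enough for the product-rate condition to hold at comparable sample sizes.

## 4 Finite-sample time-uniform inference

This section constructs the procedure behind the upper bounds. Covariates are allowed, and the design may depend on all the records.

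### 4.1 Error weights for the fitted index

Fix $\delta\in(0,1/3)$. Let $\widehat\mu$ be a finite combination of basis functions computed from the records. We call deterministic numbers $\kappa_j\ge0$ *error weights* for $\widehat\mu$ if, for every law in the model and every fixed $D\in L_2(\nu)$,
$$\Pr\Big\{\langle\widehat\mu-\mu,D\rangle^2>\sum_j\kappa_jD_j^2\Big\}\le\delta.\tag{4.1}$$

**Lemma 4.1 (Two constructions).** *Suppose Assumption 2.1 holds.*

*(a) Let $\|\widehat\mu\|_\lambda\le1$ and $\Pr(\|\widehat\mu-\mu\|>r_N)\le\delta$ throughout the model. Then $\kappa_j=2\min(r_N^2,4\lambda_j)$ are error weights. Such fits exist with $0<r_N\to0$ and with $\|\widehat\mu\|_\infty$ bounded by a constant depending on $N$.*

*(b) Restrict the model to $p=1$ and $|\mu|\le1$. Let $\widehat\mu_j=N^{-1}\sum_iY_i\phi_j(U_i^{\rm O})$ for $j\le k$, and $\widehat\mu_j=0$ otherwise. Then*
$$\mathbb E\langle\widehat\mu-\mu,D\rangle^2\le\frac2N\sum_{j\le k}D_j^2+\sum_{j>k}\lambda_jD_j^2,\qquad\mathbb E\|\widehat\mu\|^2\le1+\frac{2k}N.\tag{4.2}$$
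*Hence $\kappa_j=2/(N\delta)$ for $j\le k$ and $\kappa_j=\lambda_j/\delta$ for $j>k$ are error weights.*

Part (a) permits an unknown observational density and an arbitrarily slow rate. Part (b) is an undersmoothed fit of the kind studied by Bickel and Ritov (2003).

### 4.2 Construction and coverage

For $t\ge2$, put $m(t)=\lfloor\log_2t\rfloor$ and $\widehat\tau_t=t^{-1}\sum_{i\le t}\xi_i\widehat\mu(U_i)$. Let $B_t$ be any half-widths satisfying
$$\Pr\{\exists t\ge2:|\widehat\tau_t-\langle\widehat\mu,\Delta\rangle|>B_t\}\le\delta.\tag{4.3}$$
This is an ordinary confidence sequence for a fully observed outcome (Howard et al., 2021). One valid choice is
$$B_t=2\|\widehat\mu\|\sqrt{\frac{v\ell_t}t}+\frac{2\bar\xi\|\widehat\mu\|_\infty\ell_t}t,\qquad\ell_t=\log\frac{4m(t)^2}\delta.\tag{4.4}$$

By (4.1), it remains to bound $\theta:=\sum_j\kappa_j\Delta_j^2$. At round $2^m$, let $\widehat\Delta_j'$ and $\widehat\Delta_j''$ be the averages of $\xi_i\phi_j(U_i)$ over the first and second halves of the experiment. For deterministic cutoffs $K_m$, define
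$$\widehat\theta_m=\sum_{j\le K_m}\kappa_j\widehat\Delta_j'\widehat\Delta_j'',\qquad \eta_m=2^{1-m}v\Big(\sum_{j\le K_m}\kappa_j^2\Big)^{1/2}+\sup_{j>K_m}\kappa_j\gamma_j,$$
and $\bar\eta_m=\sum_{l\ge m}\eta_l$. The allowance and the interval are
$$A_m=\Big\{4\max(\widehat\theta_m,0)+\frac{9\bar\eta_m}\delta\Big\}^{1/2},\qquad C_t=\big[\widehat\tau_t\pm(B_t+A_{m(t)})\big].$$

**Theorem 4.1 (Coverage and length).** *Under Assumptions 2.1 and 2.2, for every $N$,*
$$\Pr\{|\langle\widehat\mu-\mu,\Delta\rangle|\le A_m\text{ for all }m\}\ge1-2\delta,$$
$$\Pr\{\tau\in C_t\text{ for all }t\ge2\}\ge1-3\delta,\qquad\mathbb EA_m^2\le4\theta+\frac{13\bar\eta_m}\delta .$$
*If only one prespecified $m$ is used, $\bar\eta_m$ may be replaced by $\eta_m$.*

The allowance carries no iterated logarithm. It can be too small only after its deterministic part has fallen below $\theta$, and the error probabilities are summable from then on.

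**Corollary 4.1 (Size of the allowance).** *Use the fit and weights of Lemma 4.1(a). The cutoffs can be chosen so that the following hold for all $t\ge2$, throughout the model.*

*(a) If $\sum_j\lambda_j^2<\infty$, then $\mathbb EA_{m(t)}^2\le\epsilon_N(\|\Delta\|^2+1/t)$ with $\epsilon_N\to0$.*

*(b) Under Assumption 2.3, $\mathbb EA_{m(t)}^2\le8r_N^2\|\Delta\|^2+C\eta(t)$, where*
$$\eta(t)=\begin{cases}t^{-1},&a>1/4,\\ t^{-1}\sqrt{\log t},&a=1/4,\\ t^{-4(a+b)/(1+4b)},&a<1/4.\end{cases}$$

In case (a), the allowance at a null treatment is a vanishing fraction of $t^{-1/2}$, at every length of the experiment.

Take $3\delta=0.05$ and $N$ large, and stop when $C_t$ excludes zero. Appendix A.5 shows that, for $a\le1/4$, this rule stops within a constant multiple of $T_N(\rho)$ with probability at least $0.8$. For $a>1/4$ it needs the usual additional factor $\log\log(1/\rho)$.

## 5 The horizon of an observational sample

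This section lets $N$ and $t$ vary freely. Impose Assumptions 2.1 and 2.3 without covariates, and restrict the model to $p=1$ and $|\mu|\le1$. The observational surrogate law is thus known, as when short-term records are plentiful.

Define
$$\Lambda^{\rm est}=\inf_{\widehat\tau}\sup\frac{\mathbb E(\widehat\tau-\tau)^2}{1/t+\|\Delta\|^2/N},\qquad \Lambda^{\rm int}=t\,\inf_C\sup_{\Delta=0}\mathbb E\,\operatorname{length}(C)^2 .$$
Both infima also range over designs. The first supremum is over the model, and its denominator has the order of (1.1). The second infimum is over intervals with coverage at least $0.95$ throughout the model.

**Theorem 5.1 (Excess over the efficiency bound).** *Let $G=(t/N^{2a+2b})^{1/(1+2a+2b)}$. With constants independent of $N$ and $t$,*
$$1+\Lambda^{\rm est}\asymp1+\min\big\{G,\;N^{(1-2a)/(1+2a)}\big\},$$
*and, for $a\ne1/4$,*
$$1+\Lambda^{\rm int}\asymp1+\min\big\{G,\;t^{(1-4a)/(1+4b)}\big\}.$$

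The table gives the experiment lengths for which each ratio stays bounded as $N\to\infty$.

| Smoothness of the index | Estimation at the order of (1.1) | Length $t^{-1/2}$ at a null treatment |
|---|---|---|
| $s\ge d/2$ | every $t$ | every $t$ |
| $d/4<s<d/2$ | $t=O(N^{2(s+\beta)/d})$ | every $t$ |
| $s<d/4$ | $t=O(N^{2(s+\beta)/d})$ | $t=O(N^{2(s+\beta)/d})$ |

At $t=N$, the estimation column recovers the known condition $s+\beta\ge d/2$. For longer experiments, smoothness of the treatment postpones the horizon, but only smoothness of the index removes it.

## 6 Conclusion

A fixed observational sample supports the detection of arbitrarily weak treatments at the usual cost exactly when the ellipsoid of possible indices satisfies $\sum_j\lambda_j^2<\infty$. In that case the experiment can itself bound the damage done by error in the index.

The procedure takes the ellipsoids and the design weights as known, and its numerical constants are conservative. The upper bounds of Section 5 also use a known observational surrogate law. We leave open the corresponding criterion for classes that are not ellipsoids.

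## Appendix A: Proofs

We prove the constructive results first. Throughout, $\sigma=(\sigma_j)$ denotes independent fair signs, and $Z=2W-1$.

### A.1 Proof of Theorem 2.1

Under the baseline design, $U$ has density $\bar p$ and $\mathbb E[Z\mid U]=q(U)$, where $q=\Delta/(2\bar p)\in[-\frac12,\frac12]$. Dilution replaces $q$ by $\rho q$ and $\tau$ by $\rho\tau$.

(a) Write a function of $(u,z)$ as $h=h_0(u)+zh_1(u)$, and put $\mathcal Kh=h_0+zh_1/\rho$. Given $U$, the mean of $\mathcal Kh$ under the diluted law equals that of $h$ under the original law. The corresponding conditional variances are at most $h_1^2/\rho^2$ and at least $3h_1^2/4$. Thus $\mathcal K$ preserves constants and means, and its squared norm between the two $L_2$ spaces is at most $4/(3\rho^2)$.

Let $F$ be an estimator based on $n$ undiluted participants. Symmetrizing it in the participants does not increase its risk. Let $\widetilde F$ be the average of $\mathcal K^{\otimes n}F$ over all $n$-subsets of the $t$ diluted participants.

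Condition on the records, and let $F_k$ be the degenerate kernels in the Hoeffding (1948) decomposition of $F$. The kernels $\mathcal K^{\otimes k}F_k$ are degenerate under the diluted law. Hence $\widetilde F$ has the same mean as $F$, and
$$\operatorname{Var}\widetilde F=\sum_{k=1}^n\binom nk^2\binom tk^{-1}\mathbb E(\mathcal K^{\otimes k}F_k)^2\le\sum_{k=1}^n\binom nk\Big(\frac{4n}{3t\rho^2}\Big)^k\mathbb EF_k^2\le\operatorname{Var}F .$$
The estimator $\rho\widetilde F$ proves (a).

(b) This part rests on the comparison between erasure and symmetric noise; see Makur and Polyanskiy (2018). Let $F$ be an estimator based on $t$ diluted participants, extended to be affine in each $z_i$.

Generate its $t$ inputs independently. With probability $\rho^2$, take a new undiluted participant and enter $(U,Z/\rho)$. Otherwise enter $(U,0)$ with $U$ drawn from $\bar p$. Given $U$, the second coordinate has mean $\rho q(U)$ and second moment one, as in the diluted experiment. Since $(F-\rho\tau)^2$ has degree at most two in each $z_i$, its expectation is unchanged.

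By Markov's inequality, at most $n$ participants are used with probability at least $1/2$. Conditioning the coins on this event at most doubles the risk. Dividing the estimator by $\rho$ proves (b). ∎

### A.2 Proofs for Section 4

**Proof of Lemma 4.1.** (a) If $\|\widehat\mu-\mu\|\le r_N$, then
$$\sum_j\frac{(\widehat\mu_j-\mu_j)^2}{\kappa_j}\le\frac{\|\widehat\mu-\mu\|^2}{2r_N^2}+\frac{\|\widehat\mu-\mu\|_\lambda^2}8\le1,$$
and Cauchy–Schwarz gives (4.1).

For existence, minimize the sample mean of $f^2-2Yf$ over $f\in\operatorname{span}(\phi_1,\dots,\phi_k)$ with $\|f\|_\lambda\le1$. For fixed $k$, the criterion is a quadratic on a bounded set. Its coefficients are sample means of variables with uniformly bounded variances. It therefore converges in probability to $\int\{(f-\mu)^2-\mu^2\}p\,d\nu$, uniformly in $f$ and over the model. Comparison with the truncation of $\mu$ gives $\|\widehat\mu-\mu\|^2\le\Gamma^2\lambda_k+o_p(1)$ uniformly. Let $k$ grow sufficiently slowly with $N$.

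(b) The variable $\langle\widehat\mu,D\rangle$ is the sample mean of $Y\sum_{j\le k}D_j\phi_j(U^{\rm O})$, and $\mathbb E[Y^2\mid U^{\rm O}]\le2$. This bounds its variance. Its squared bias is $(\sum_{j>k}\mu_jD_j)^2\le\sum_{j>k}\lambda_jD_j^2$. Taking $D=\phi_j$ gives the second bound in (4.2), and Markov's inequality gives the weights. ∎

**Validity of (4.4).** Freedman's (1975) inequality states that a martingale with increments bounded by $c$ and total conditional variance at most $V$ satisfies
$$\Pr\{\max_t|M_t|>\sqrt{2V\ell}+2c\ell/3\}\le2e^{-\ell}.$$
Given $\mathcal F_0$, apply it to $t(\widehat\tau_t-\langle\widehat\mu,\Delta\rangle)$ up to round $2^{m+1}$, with $c=2\bar\xi\|\widehat\mu\|_\infty$ and $V=2^{m+1}v\|\widehat\mu\|^2$. The error probabilities sum to $\sum_m\delta/(2m^2)<\delta$.

**Proof of Theorem 4.1.** Fix $m$. Put $u=2^{1-m}v$, $e_j'=\widehat\Delta_j'-\Delta_j$ and $e_j''=\widehat\Delta_j''-\Delta_j$. By (2.1), $\sum_jc_je_j'$ has mean zero and variance at most $u\sum_jc_j^2$ for deterministic $c_j$. The same holds for $e''$ conditionally on the first half, with coefficients that may depend on that half.

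With sums over $j\le K_m$,
$$\widehat\theta_m=\sum\kappa_j\Delta_j^2+\sum\kappa_j\Delta_je_j'+\sum\kappa_j\widehat\Delta_j'e_j'' .$$
The last two terms are centered and uncorrelated. Using $\|\Delta\|_\gamma\le1$ and $u\max_{j\le K_m}\kappa_j\le\eta_m$, we obtain
$$\theta-\eta_m\le\mathbb E\widehat\theta_m\le\theta,\qquad \operatorname{Var}\widehat\theta_m\le2u\sum\kappa_j^2\Delta_j^2+u^2\sum\kappa_j^2\le2\eta_m\theta+\eta_m^2 .$$
The mean is nonnegative, so $\mathbb E\widehat\theta_m^2\le(\theta+\eta_m)^2$. This gives the bound on $\mathbb EA_m^2$.

The event $A_m^2<\theta$ requires both $\bar\eta_m<\delta\theta/9$ and $\widehat\theta_m<\theta/4$. The first condition is deterministic and implies $\eta_m\le\theta/4$. Under it, Chebyshev's inequality gives
$$\Pr(\widehat\theta_m<\theta/4)\le\frac{2\eta_m\theta+\eta_m^2}{(\theta/2)^2}\le\frac{9\eta_m}\theta .$$
If $m_0$ is the first index satisfying that condition, these probabilities sum to at most $9\bar\eta_{m_0}/\theta<\delta$. If there is no such index, no failure is possible.

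Thus $A_m^2\ge\theta$ for all $m$ with probability at least $1-\delta$. Combining this with (4.1) at $D=\Delta$, and then with (4.3), proves the coverage statements. For a single $m$, the sum has one term. ∎

**Proof of Corollary 4.1.** In both cases $\theta\le2r_N^2\|\Delta\|^2$.

(a) By dominated convergence, $H_N:=(\sum_j\kappa_j^2)^{1/2}\to0$. Choose $K_m$ so that $\sup_{j>K_m}\kappa_j\gamma_j\le2^{1-m}vH_N$. Then $\bar\eta_{m(t)}\le16vH_N/t$.

(b) Take $K_m=\lceil2^{2m/(1+4b)}\rceil$ and use $\kappa_j\le8j^{-2a}$. In the three cases, $(\sum_{j\le K}j^{-4a})^{1/2}$ has order $1$, $\sqrt{\log K}$ and $K^{1/2-2a}$. Also $K_m^{-2a-2b}\asymp2^{-m}K_m^{1/2-2a}$. Hence $\eta_m\lesssim\eta(2^m)$, and geometric summation gives $\bar\eta_m\lesssim\eta(2^m)$. ∎

### A.3 Lemmas for the lower bounds

Every design with $t$ participants can be run from the records, independent randomness, and a *table* of $t$ independent surrogates from each arm. It suffices to prove lower bounds for an observer who sees the records and the table. Write $\mathrm{TV}$ for total variation distance.

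**Lemma A.1 (Hiding from the experiment).** *Let $h_\sigma=\sum_{j\in J}\sigma_jh_j\phi_j$, with $J$ finite, $1\notin J$ and $|h_\sigma|\le1$ for every $\sigma$. Let $|\Delta_0|\le1$ and $\int\Delta_0\,d\nu=0$. The table under $\Delta_0$ and the mixture of tables under $\Delta_0+h_\sigma$ satisfy*
$$\mathrm{TV}\le\tfrac12\Big\{\exp\Big(2t^2\sum_{j\in J}h_j^4\Big)-1\Big\}^{1/2}.$$

**Proof.** The density $1\pm(\Delta_0+h_\sigma)/2$ is the equal mixture of $1\pm\Delta_0$ and $1\pm h_\sigma$. By data processing, it suffices to compare arm densities $1\pm h_\sigma$ with arm densities $1$. For an independent copy $\sigma'$,
$$1+\chi^2=\mathbb E(1+\langle h_\sigma,h_{\sigma'}\rangle)^{2t}\le\prod_j\cosh(2th_j^2)\le\exp\Big(2t^2\sum_jh_j^4\Big).$$
Finally, $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. ∎

**Lemma A.2 (Cancelling the effect).** *Fix $N$, and put $\varepsilon=1-\|\mu\|_\lambda$. There is $k_0\ge1$ with the following property. Suppose that $J\subset(k_0,\infty)$ is finite and, for every $\sigma$,*
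$$|h_\sigma|\le1,\qquad\|h_\sigma\|_\gamma\le\tfrac12,\qquad t^2\sum_{j\in J}h_j^4\le\tfrac14 .$$
*Put $r^2=\sum_{j\in J}\lambda_jh_j^2$. Then $T_N(\rho)>t$ whenever $0<\rho\le\varepsilon r/4$.*

**Proof.** Choose $k_0$ with $\sum_{j>k_0}\mu_j^2/\lambda_j\le\varepsilon^2/16$ and $N\lambda_{k_0}\le1/25$. Define
$$\Delta_\sigma=\rho g+h_\sigma,\qquad f_\sigma=\frac1r\sum_{j\in J}\sigma_j\lambda_jh_j\phi_j,\qquad \mu_\sigma=\mu-\frac{\langle\mu,\Delta_\sigma\rangle}{\langle f_\sigma,\Delta_\sigma\rangle}f_\sigma .$$
Here $\|f_\sigma\|_\lambda=1$ and $\|f_\sigma\|^2\le\lambda_{k_0}$. Moreover,
$$\langle f_\sigma,\Delta_\sigma\rangle\ge r-\rho\ge\frac{3r}4,\qquad|\langle\mu,\Delta_\sigma\rangle|\le\rho+\frac{\varepsilon r}4\le\frac{\varepsilon r}2 .$$
The coefficient of $f_\sigma$ is therefore at most $\varepsilon$ in absolute value, so $\|\mu_\sigma\|_\lambda\le1$. Since $r\le1$, we also have $\|\Delta_\sigma\|_\gamma\le1$ and $|\Delta_\sigma|\le2$. Thus every $\mathsf P(\mu_\sigma,\Delta_\sigma)$ belongs to the model, and it has $\tau=0$ by construction.

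The divergence between the records under $\mu_\sigma$ and under $\mu$ is at most $N\lambda_{k_0}/2$. By Pinsker's inequality, their distance is at most $0.1$. Lemma A.1 bounds the distance between the tables by $0.41$. A test of size $0.05$ therefore has power at most $0.56$ at $\mathsf P(\mu,\rho g)$. ∎

**Lemma A.3 (Hiding a correlation).** *Under Assumption 2.3, let $\psi_\sigma=\sum_{j\in J_k}\sigma_j\phi_j$ and suppose $|y\psi_\sigma|\le1$. Under the mixture of $\mathsf P(x\psi_\sigma,y\psi_\sigma)$, the joint law of the records and the table is within total variation $(kNt\,x^2y^2/2)^{1/2}$ of the product of its marginals.*

**Proof.** Let $I_j$ be the support of $\phi_j$. Condition on the $U_i^{\rm O}$ and on the set $I_j$, if any, that contains each table entry. These two collections of variables are independent of each other and of $\sigma$. The data in distinct sets are then independent.

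Let $m_j$ and $m_j'$ be the posterior means of $\sigma_j$ given the records and given the table. Within $I_j$, the joint law has density $1+m_jm_j'$ relative to the product law. Its divergence is thus at most $\mathbb Em_j^2\,\mathbb Em_j'^2$.

By Pinsker's inequality, each factor is at most twice the mutual information between $\sigma_j$ and the corresponding data. Bound that information by the divergence from the law with $x=0$ or $y=0$. This gives
$$\mathbb Em_j^2\le x^2\sum_i\phi_j(U_i^{\rm O})^2,\qquad\mathbb Em_j'^2\le\frac{t_jy^2}{2\nu(I_j)},$$
where $t_j$ counts the table entries in $I_j$. The two bounds are independent, with means $Nx^2$ and $ty^2$. Sum over $j$ and apply Pinsker's inequality again. ∎

### A.4 Proof of Theorem 3.1

(a) Let $\widetilde\mu=\sum_{j=2}^k\mu_j\phi_j$, with $k$ large, and $c=\langle\mu,g\rangle/\|\widetilde\mu\|^2$. For small $\rho$, the law $\mathsf P(\mu,\rho(g-c\widetilde\mu))$ is in the model and has $\tau=0$. Its records have the same law as under $\mathsf P(\mu,\rho g)$.

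Each participant adds $Z\rho c\widetilde\mu(U)/2+O(\rho^2)$ to the log-likelihood ratio. Under the null law, this increment has conditional variance $\rho^2c^2\|\widetilde\mu\|^2/4+O(\rho^3)$ in either arm. Its conditional mean is minus half of that, up to $O(\rho^3)$. As in Armstrong (2022), the assignment rule is therefore immaterial.

Take $t=\lfloor(1-\epsilon)T^\star(\rho)\rfloor$. By the martingale central limit theorem, the log-likelihood ratio converges to $\mathcal N(-I/2,I)$, where
$$I=(1-\epsilon)(z_{0.95}+z_{0.8})^2\operatorname{Var}_\nu(\mu)/\|\widetilde\mu\|^2 .$$
The Neyman–Pearson lemma bounds the limiting power by $\Phi(\sqrt I-z_{0.95})$. This is below $0.8$ for large $k$.

(b) Use the baseline design, a small $\delta<1/60$, and the fit of Lemma 4.1(a). Put $f=\widehat\mu-\widehat\mu_1$, so that $\langle f,\Delta\rangle=\langle\widehat\mu,\Delta\rangle$. Let $\bar F$ and $\widehat V$ be the sample mean and mean square of $2Z_if(U_i)$. Reject when
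$$\bar F>z_{0.95+3\delta}\sqrt{(\widehat V+\delta)/t}+A_{m(t)} .$$

Given the records, the summands are i.i.d. and bounded by a constant depending only on $N$. The Lindeberg theorem, applied along subsequences on which their variance converges, shows that
$$\Pr\Big\{\bar F-\langle\widehat\mu,\Delta\rangle>z_{0.95+3\delta}\sqrt{(\widehat V+\delta)/t}\Big\}\le0.05-3\delta+o(1)$$
uniformly over the model. A vanishing variance is covered by Chebyshev's inequality. When $\tau=0$, Theorem 4.1 gives $\langle\widehat\mu,\Delta\rangle\le A_{m(t)}$ with probability at least $1-2\delta$. Hence the size is at most $0.05$ for all large $t$.

Now take $t=\lceil(1+\epsilon)T^\star(\rho)\rceil$, so that $t\rho^2$ converges to a constant $n$. Given the records, under $\mathsf P(\mu,\rho g)$,
$$\sqrt t\,\bar F\rightsquigarrow\mathcal N\big(\sqrt n\langle\widehat\mu,g\rangle,\,4\|f\|^2\big),\qquad\widehat V\to_p4\|f\|^2 .$$
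Corollary 4.1(a) gives $\limsup_{\rho\to0}t\,\mathbb EA_{m(t)}^2\le\epsilon_N(n+1)$. Let $N\to\infty$, so that $\widehat\mu\to\mu$ in probability and $\epsilon_N\to0$. The lower limit of the power is at least
$$\Phi\Big(\sqrt{1+\epsilon}\,(z_{0.95}+z_{0.8})-z_{0.95+3\delta}\sqrt{1+\delta/V^{{\rm exp},\star}}\Big).$$
This exceeds $0.8$ for small $\delta$. Together with (a), it proves (b).

(c) Fix a nonempty finite $J\subset(k_0,\infty)$, and put $H^2=\sum_{j\in J}\lambda_j^2$. Choose
$$h_j^2=\frac{\lambda_j}{2tH},\qquad\text{so that}\qquad t^2\sum_{j\in J}h_j^4=\frac14,\qquad r^2=\frac H{2t}.\tag{A.1}$$
Because $J$ is fixed, the other conditions of Lemma A.2 hold for large $t$, whatever $\gamma$ is. Taking $t=\lfloor\varepsilon^2H/(32\rho^2)\rfloor$ gives
$$\liminf_{\rho\to0}\rho^2T_N(\rho)\ge\varepsilon^2H/32 .$$
Since the series diverges, $H$ can be made arbitrarily large. ∎

### A.5 Proof of Theorem 3.2

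The case $a>1/4$ follows from Theorem 3.1.

*Upper bounds.* Use $C_t$ with $3\delta=0.05$, the fit of Lemma 4.1(a), and (4.4). Zero is excluded whenever $\tau\in C_t$ and the half-width is below $\tau/2$. For fixed $N$ and large $t$, Corollary 4.1(b) bounds the mean squared half-width by
$$C\{r_N^2\rho^2+\eta(t)+t^{-1}\log\log t\},$$
with $C$ independent of $N$. Choose $N$ so that $r_N$ is a sufficiently small multiple of $\langle\mu,g\rangle$. By Markov's inequality, the power is at least $0.8$ once $\eta(t)+t^{-1}\log\log t\le c\rho^2$. For $a\le1/4$, the term $\eta(t)$ dominates, and solving for $t$ gives the stated rates. This also proves the claims on stopping in Section 4.2.

*Lower bounds.* By Lemma A.2, it suffices to find admissible coefficients with $r^2\gtrsim\eta(t)$ for all large $t$.

For $a<1/4$, take $k=t^{2/(1+4b)}$, $J=J_k$ and $h_j^2=c/(t\sqrt k)$. Then
$$t^2\sum_jh_j^4\le c^2,\qquad\|h_\sigma\|_\gamma^2\le c,\qquad\|h_\sigma\|_\infty^2\le C_0c .$$
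For small $c$ the conditions hold, and $r^2\ge cc_0k^{1/2-2a}/t\asymp\eta(t)$.

For $a=1/4$, fix an integer $L\ge1/c_0$. Let $J$ be the union of the disjoint sets $J_{L^l}$ over
$$\max(C_0,k_0/c_0)\le L^l\le t^{1/(1+4b)} .$$
Each set contributes between $c_0$ and $1/c_0$ to $H^2=\sum_{j\in J}j^{-1}$, so $H^2\asymp\log t$. With the choice (A.1),
$$\|h_\sigma\|_\gamma^2\lesssim t^{-1/2},\qquad\|h_\sigma\|_\infty\lesssim t^{-1/2}\sum_lL^{l/4}\lesssim t^{-1/4},\qquad r^2\asymp\frac{\sqrt{\log t}}t .\qquad∎$$

### A.6 Proof of Theorem 5.1

Put
$$k_1=(Nt)^{1/(1+2a+2b)},\qquad k_2=t^{2/(1+4b)},\qquad k_*=\min\{k_1,N^{2/(1+2a)}\}.$$
Then $G=k_1/N$, the minimum in the first claim equals $k_*/N$, and
$$k_*^{1+2a}=N\min\{N,\;tk_*^{-2b}\}.\tag{A.2}$$

*Upper bound for estimation.* Use $\widehat\tau_t$ with the baseline design and Lemma 4.1(b) at $k=\lceil k_*\rceil$. By (2.1) and (4.2),
$$\mathbb E(\widehat\tau_t-\tau)^2\le\frac vt\Big(1+\frac{2k}N\Big)+\frac{2\|\Delta\|^2}N+k^{-2a}\min\{\|\Delta\|^2,k^{-2b}\}.$$
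The last term divided by $1/t+\|\Delta\|^2/N$ is at most $k^{-2a}\min\{N,tk^{-2b}\}$. By (A.2), this is at most $k_*/N$.

*Upper bound for intervals.* For $t=1$, use $[-1,1]$. Otherwise apply the single-$m$ form of Theorem 4.1 with $3\delta=0.05$. Only round $t$ is needed, so Chebyshev's inequality permits $B_t^2=v\|\widehat\mu\|^2/(\delta t)$. At $\Delta=0$ we have $\theta=0$. There are two choices of fit.

- With Lemma 4.1(b) and $K_m=k=\lceil k_1\rceil$, we have $\eta_m\lesssim\sqrt k/(Nt)+k^{-2a-2b}\lesssim G/t$. The mean squared length is $O((1+G)/t)$.
- With $\widehat\mu=0$, $\kappa_j=\lambda_j$ and the cutoff of Corollary 4.1(b), it is $O(\eta(t))$.

The better of the two gives the claimed bound.

*Lower bounds.* Use Lemma A.3 with $x^2=ck^{-1-2a}$ and $y^2\le ck^{-1-2b}$, where $k$ and $y$ are specified below. If $k<C_0$, the claimed lower bound is a constant and holds trivially. For small $c$, the laws $\mathsf P(x\psi_\sigma,\pm y\psi_\sigma)$ are in the model. Their effects are $\pm\tau_*$, with $\tau_*=|J_k|xy\ge c_0kxy$. The two mixtures have the same marginal laws for the records and for the table.

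For estimation, take $k=k_*$ and $y^2=ck^{-1}\min\{N/t,k^{-2b}\}$. By (A.2), $kNtx^2y^2=c^2$, so the two mixtures are within total variation $\sqrt2\,c$. Every estimator thus has mean squared error $\gtrsim\tau_*^2\gtrsim k_*/(Nt)$ at one of these laws. At all of them, $1/t+\|\Delta\|^2/N\le2/t$. This proves the first claim.

For intervals, take $k=\max(k_1,k_2)$ and $y^2=ck^{-1-2b}$. Then $kNtx^2y^2\le c^2$ and $t^2ky^4\le c^2$. For small $c$, Lemmas A.3 and A.1 place the mixture of $\mathsf P(x\psi_\sigma,y\psi_\sigma)$ within total variation $0.4$ of the mixture of $\mathsf P(x\psi_\sigma,0)$.

Under the latter mixture, a valid interval contains both $0$ and $\tau_*$ with probability at least $1/2$. Therefore
$$\Lambda^{\rm int}\ge\frac{t\tau_*^2}2\gtrsim tk^{-2a-2b}=\min\big\{G,\;t^{(1-4a)/(1+4b)}\big\}.\qquad∎$$
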